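# Exact Optimal Detection and Power Allocation over Wideband Flat Fading Channels with Passive Noisy Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—Signal detection over a Gaussian channel is studied when the channel outputs return to the transmitter, uncoded, through a second Gaussian channel. The transmit energy is limited in expectation, and the number of channel uses is unrestricted. For this model, the largest detection probability over all encoders and detectors is determined exactly, at every energy, false alarm level, and positive feedback noise level. A threshold test on the sum of the outputs and an explicit nonlinear encoder come within $O(1/n)$ of the minimum energy in $n$ channel uses. Three consequences are derived for the same model. First, for a fading gain that is constant over the block and known at both ends, the optimal power allocation is obtained in closed form up to one multiplier. It is real analytic, whereas the optimal allocation without output feedback can jump. Second, the minimum energy for sending one bit with a given error probability is found. The best linear code is strictly suboptimal, and its excess energy tends to an explicit constant as the error probability vanishes. Third, the minimum energy for sending one of $M$ messages at a fixed error probability is determined to within $O(\ln\ln M)$.**

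***Index Terms*—Detection probability, noisy feedback, power allocation, fading, Neyman-Pearson, Gaussian noise stability.**

## I. Introduction

A feedback link lets a transmitter spend its energy where it is most useful. In [1], the link reports the fading state, and the transmit power is adapted to maximize the average detection probability of a Neyman-Pearson (NP) receiver. For false alarm levels below $\mathcal Q(2)$, the detection probability is not concave in the power [2], and the optimal allocation can jump. However, the link can also report what the receiver has observed so far. The transmitter can then react to the noise as well as to the fading. This raises the question of how much detection probability a given energy can buy when both kinds of adaptation are allowed.

For noiseless output feedback, large gains have long been known [3], [4]. In [5], it is shown that finite expected energy suffices for error-free transmission, and the minimum energy for many messages is characterized up to a logarithmic term. In [6], the transmission of one bit is optimized under a delay constraint. It matters that the energy is limited in expectation: under a sure limit, feedback does not improve the binary error exponent [7].

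Noisy feedback is harder because neither terminal knows what the other has observed. In [8], bounds on the error exponent are obtained for passive (uncoded) feedback. Exponents under peak energy constraints are studied in [9], [10], and those for coded feedback in [11], [12]. In [13], a linear code is shown to attain the best binary exponent for passive feedback, and in [14], the best passive linear code is identified for every blocklength. Nonlinear codes have been designed by learning [15] and from posterior means [16]. These results concern exponents or particular classes of codes. An exact optimum over all codes at finite energy does not appear to have been published for noisy feedback, even for one bit.

In this study, that optimum is found for binary decisions. The assumptions are passive Gaussian feedback, an expected energy constraint, and an unrestricted number of channel uses. The contributions are the following:

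- The least energy that moves a detector's alarm probability from $q$ to $p$ is given by a scalar formula, and an explicit scheme approaches it at rate $1/n$ (Theorem 1).
- The power allocation problem is solved for an arbitrary distribution of the block fading gain. The solution of [1] without a peak constraint is recovered as the feedback noise grows (Theorem 2).
- The minimum energy for one bit is determined and compared with that of linear codes (Theorem 3).
- The minimum energy for $M$ messages at a fixed error probability is obtained to the order of precision reached in [5] for noiseless feedback (Theorem 4).

The proofs combine three existing ideas. The forward noise is split into a part that the transmitter learns and a part that it does not, as in the genie-aided bound of [8]. Control energy is identified with relative entropy, following Föllmer [17] and Boué and Dupuis [18]; the encoder below is a discretized Föllmer drift. Finally, half-spaces are extremal for Gaussian noise stability by Borell's theorem [19]. The new step is that optimizing the encoder for an arbitrary detector leaves exactly a functional to which Borell's theorem applies.

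Sec. II describes the model, and Sec. III develops the results. Examples are given in Sec. IV, followed by concluding remarks in Sec. V.

## II. Problem Formulation

One decision is made after $n$ channel uses, during which the fading gain is constant. With the forward noise normalized, the model is

$$Y_k=\sqrt\gamma\,X_k+N_k,\qquad R_k=Y_k+\sqrt\kappa\,\tilde N_k,\qquad k=1,\dots,n. \tag{1}$$

Here, $\gamma>0$ is the ratio of the channel power gain to the noise power and is known at both ends. The variables $N_k,\tilde N_k$ are independent and standard Gaussian. The constant $\kappa\in(0,\infty)$ is the feedback noise power relative to the forward noise power. The receiver observes $Y_k$, and the transmitter observes $R_k$.

A *policy* is a sequence of measurable maps $X_k=x_k(U,R_1,\dots,R_{k-1})$, where $U$ is private randomness independent of the noises. With $a_k\triangleq\sqrt\gamma X_k$, its power (energy per decision interval) and its received energy are

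$$P=\mathbb E\sum_kX_k^2,\qquad E=\mathbb E\sum_ka_k^2=\gamma P .$$

A *detector* is a Borel set $A\subset\mathbb R^n$, and an alarm is declared when $Y\in A$. Its *idle probability* is $q=\Pr[N\in A]$, and its *response* to a policy is $p=\Pr[Y\in A]$. Randomized detectors are covered as well, since an extra silent channel use supplies their randomness.

In the NP problem, the transmitter is silent under $\mathcal H_0$ and runs a policy under $\mathcal H_1$. Hence, $q$ is the false alarm probability and $p$ is the detection probability. Both the policy and the detector may depend measurably on $\gamma$. The problem is

$$\sup\ \mathbb E_\gamma[p(\gamma)]\quad\text{s.t.}\quad q(\gamma)\le\alpha\ \ \forall\gamma,\qquad \mathbb E_\gamma[P(\gamma)]\le\overline P, \tag{2}$$

where the supremum is over $n$, the policies, and the detectors. For $n=1$ and deterministic inputs, $p=\mathcal Q(\mathcal Q^{-1}(\alpha)-\sqrt{\gamma P})$ with the best detector, where $\mathcal Q$ is the standard Gaussian tail function. This is the setting of [1].

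**Remark 1:** Leaving $n$ free at a fixed energy is the wideband model of [5]. The energy of the passive feedback link is not charged. A peak constraint is discussed in Theorem 2.

## III. Optimal Signaling and Power Allocation

In this section, a scalar energy function is introduced and shown to bound the energy of every scheme from below. A matching algorithm is then presented. The result is finally applied to power allocation and to message transmission.

### A. The Energy Function

Let $G$ be standard Gaussian, and define

$$\rho=\sqrt{\frac1{1+\kappa}},\qquad s=\sqrt{\frac\kappa{1+\kappa}},\qquad \omega=\mathcal N(0,\rho^2).$$

For $q\in(0,1)$, let $z=\mathcal Q^{-1}(q)$ and

$$g(x)=\mathcal Q\Big(\frac{z-x}{s}\Big),\qquad W_q=g(\rho G),\qquad \Lambda_q(\theta)=\ln\mathbb E\,e^{\theta W_q}. \tag{3}$$

For $q\in\{0,1\}$, set $W_q=q$. Note that $\Lambda_q(\theta)$ is nondecreasing in $q$ for $\theta\ge0$. The *energy function* is

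$$\mathcal E(p,q)=2\rho^2\sup_{\theta\in\mathbb R}\big[\theta p-\Lambda_q(\theta)\big]. \tag{4}$$

Also, let $K_q(\theta)=\theta\Lambda_q'(\theta)-\Lambda_q(\theta)$.

The Gibbs inequality is used repeatedly. For probability measures $\nu,\mu$ with finite relative entropy $D(\nu\|\mu)$, and for $f$ bounded below,

$$\int f\,d\nu-D(\nu\|\mu)\le\ln\int e^f d\mu . \tag{5}$$

For bounded $f$, equality holds if and only if $d\nu\propto e^fd\mu$.

**Lemma 1.** *Let $p,q\in(0,1)$.*

*(i) $\Lambda_q$ is real analytic with $\Lambda_q''>0$, and $\Lambda_q'$ maps $\mathbb R$ onto $(0,1)$. The function $\mathcal E(\cdot,q)$ is strictly convex, vanishes at $q$, and satisfies $\mathcal E(\Lambda_q'(\theta),q)=2\rho^2K_q(\theta)$.*

*(ii) $\mathcal E(p,q)=\min\{2\rho^2D(\nu\|\omega):\int g\,d\nu=p\}$. The minimizer is unique, and it is not Gaussian if $p\ne q$.*

*(iii) $K_q(\theta)\sim\kappa\ln\theta$ as $\theta\to\infty$. Moreover, as $\beta\to0$,*

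$$\mathcal E(1-\beta,q)=-2\rho^2\ln\left[\frac{\Gamma(\kappa+1)e^\kappa}{\kappa^\kappa}\,\mathcal Q\Big(\frac{z+s\mathcal Q^{-1}(\beta)}{\rho}\Big)\right]+o(1). \tag{6}$$

*Proof:* The variable $W_q$ takes values in $(0,1)$, has a positive density there, and has mean $q$. Part (i) follows from the standard properties of its cumulant generating function.

For (ii), choose $\theta$ with $\Lambda_q'(\theta)=p$ and apply (5) with $f=\theta g$. The unique minimizer is $d\nu_\theta=e^{\theta g-\Lambda_q(\theta)}d\omega$. For $\theta\ne0$, this density ratio is nonconstant and bounded away from zero and infinity. No ratio of two Gaussian densities has these properties.

Part (iii) is proved in Appendix A. ∎

### B. Converse

Define $B_k=\rho(N_k+\sqrt\kappa\tilde N_k)$ and $C_k=(N_k-\rho B_k)/s$. These variables are independent and standard Gaussian, and (1) becomes

$$R_k=a_k+B_k/\rho,\qquad Y=V+sC,\qquad V\triangleq a+\rho B. \tag{7}$$

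The vector $V$ is a function of $(U,B)$ and is therefore independent of $C$. It is the transmitter's estimate of $Y$.

**Lemma 2.** *For every policy, the law $\nu$ of $V$ satisfies $D(\nu\|\omega^{\otimes n})\le E/(2\rho^2)$.*

*Proof:* Fix $U$. By induction in (7), the first $k-1$ entries of any one of $R$, $B$, and $V$ determine those of the other two. Given $V_1,\dots,V_{k-1}$, the value $a_k$ is thus fixed, and $V_k\sim\mathcal N(a_k,\rho^2)$. By the chain rule, the relative entropy given $U$ equals $\sum_k\mathbb E[a_k^2\mid U]/(2\rho^2)$. Averaging over $U$ and using the convexity of relative entropy completes the proof. ∎

**Lemma 3** (Borell [19]; see [20, Theorem 3.2] for this form). *Let $B,C$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $\Psi$ be increasing and convex. Among Borel sets $A$ of a given standard Gaussian measure, a half-space maximizes $\mathbb E\,\Psi\big(\Pr[\rho B+sC\in A\mid B]\big)$.*

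For a half-space of measure $q$, the conditional probability in Lemma 3 has the law of $W_q$.

**Proposition 1.** *For every $n$, every detector with idle probability $q$, and every policy,*

$$\theta p-\frac{E}{2\rho^2}\le\Lambda_q(\theta)\qquad\forall\theta\in\mathbb R. \tag{8}$$

*Proof:* Assume $E<\infty$. If $q\in\{0,1\}$, then $p=q$ since $Y$ has a density, and (8) is immediate. Otherwise, let $f(v)=\Pr[v+sC\in A]$, so that $p=\int f\,d\nu$. Lemma 2 and (5) give

$$\theta p-\frac E{2\rho^2}\le\ln\mathbb E\,e^{\theta f(\rho B)}.$$

For $\theta>0$, Lemma 3 with $\Psi(w)=e^{\theta w}$ bounds the right-hand side by $\Lambda_q(\theta)$. For $\theta<0$, write $e^{\theta f}=e^\theta e^{|\theta|(1-f)}$ and apply Lemma 3 to the complement of $A$. The case $\theta=0$ is trivial. ∎

### C. Algorithm and Exact Optimum

For given $q\in(0,1)$ and $\theta\in\mathbb R$, define

$$u_k(x)=\ln\mathbb E\exp\Big\{\theta\, g\big(x+\rho\sqrt{1-k/n}\,G\big)\Big\},\qquad k=0,\dots,n.$$

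**Algorithm 1.** *Signaling with noisy feedback*

> **Transmitter:** set $T_0=0$
> **for** $k=1,\dots,n$
>   compute $a_k=\rho^2u_k'(T_{k-1})/\sqrt n$ and send $X_k=a_k/\sqrt\gamma$
>   update $T_k=T_{k-1}+\big(a_k+\rho^2(R_k-a_k)\big)/\sqrt n$
> **end**
> **Receiver:** declare an alarm if $n^{-1/2}\sum_kY_k>z$

The transmitter stores one number, its estimate of the receiver's running sum. Each step requires two one-dimensional integrals. The detector has idle probability $q$ and does not depend on $\theta$, $\gamma$, or $\kappa$.

**Proposition 2.** *Let $p_n(\theta)$ and $E_n(\theta)$ be the response and received energy of Algorithm 1. Uniformly for $\theta$ in a bounded set,*

$$\theta p_n(\theta)-\frac{E_n(\theta)}{2\rho^2}\ge\Lambda_q(\theta)-O(1/n). \tag{9}$$

*Furthermore, $p_n(\theta)\to\Lambda_q'(\theta)$, $E_n(\theta)\to2\rho^2K_q(\theta)$, and, for every noise realization,*

$$\sum_ka_k^2\le\frac{\rho^4\theta^2}{2\pi s^2}. \tag{10}$$

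*Proof:* Differentiation shows that $u_k'$ is the mean of $\theta g'$ under a tilted distribution. Likewise, $u_k''$ is the mean of $\theta g''$ plus the variance of $\theta g'$. Hence,

$$|u_k'|\le\frac{|\theta|}{s\sqrt{2\pi}},\qquad |u_k''|\le L\triangleq|\theta|\,\|g''\|_\infty+\theta^2\|g'\|_\infty^2 .$$

The first bound gives (10).

Let $\tau=\rho/\sqrt n$, and condition on $T_{k-1}=x$. Write

$$w(y)\triangleq u_k(x+\tau y)=w(0)+my+r(y),\qquad m=\tau u_k'(x),$$

where $|r(y)|\le cy^2/2$ with $c=\tau^2L$. By (7), $T_k=x+\tau(m+B_k)$ and $a_k^2/(2\rho^2)=m^2/2$. Completing the square gives

$$u_{k-1}(x)=\ln\mathbb E\,e^{w(G)}=w(0)+\frac{m^2}2+\ln\mathbb E\,e^{r(m+G)},$$

whereas

$$\mathbb E\Big[u_k(T_k)-\frac{a_k^2}{2\rho^2}\,\Big|\,T_{k-1}=x\Big]=w(0)+\frac{m^2}2+\mathbb E\,r(m+G).$$

For large $n$, $|m|\le1$ and $c\le1/2$ for all $x$ and $k$. With $r=r(m+G)$, the first expression then exceeds the second by

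$$\ln\mathbb E e^{r}-\mathbb Er\le\mathbb E[e^r-1-r]\le\frac{c^2}8\,\mathbb E\big[(m+G)^4e^{(m+G)^2/4}\big]\le c_0c^2,$$

where $c_0$ is an absolute constant. Summing over $k$ gives

$$\mathbb E\,u_n(T_n)-\frac{E_n}{2\rho^2}\ge u_0(0)-\frac{c_0\rho^4L^2}{n}.$$

Here, $u_0(0)=\Lambda_q(\theta)$ and $u_n=\theta g$. The receiver's statistic is $T_n$ plus an independent $\mathcal N(0,s^2)$ variable, so $p_n=\mathbb Eg(T_n)$. This proves (9).

Subtracting (9) from (8) at $\theta'$ yields

$$(\theta'-\theta)p_n\le\Lambda_q(\theta')-\Lambda_q(\theta)+O(1/n).$$

Letting $n\to\infty$, and then $\theta'\to\theta$ from each side, gives $p_n\to\Lambda_q'(\theta)$. The limit of $E_n$ follows from (8) and (9). ∎

**Theorem 1.** *Let $\kappa\in(0,\infty)$ and $p,q\in(0,1)$.*

*(i) For every $n$ and every detector with idle probability $q$, any policy with response $p$ has $E\ge\mathcal E(p,q)$.*

*(ii) For all large $n$, Algorithm 1 with a suitable $\theta$ has response exactly $p$ and $E\le\mathcal E(p,q)+O(1/n)$.*

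*(iii) Let $\Pi(E)$ be the supremum, over all $n$, policies, and detectors, of the detection probability with false alarm probability at most $\alpha\in(0,1)$ and received energy at most $E$. Then $\Pi$ is strictly concave on $[0,\infty)$, and its graph is*

$$E=2\rho^2K_\alpha(\theta),\qquad \Pi(E)=\Lambda_\alpha'(\theta),\qquad\theta\ge0. \tag{11}$$

*Proof:* Part (i) follows by taking the supremum over $\theta$ in (8).

For (ii), let $\Lambda_q'(\theta^*)=p$. For large $n$, $p_n(\theta^*-1)<p<p_n(\theta^*+1)$. The function $p_n$ is continuous by dominated convergence, so $p_n(\theta_n)=p$ for some $\theta_n$ in this interval. Then (9) gives

$$E_n(\theta_n)\le2\rho^2\big[\theta_np-\Lambda_q(\theta_n)\big]+O(1/n)\le\mathcal E(p,q)+O(1/n).$$

For (iii), note that (8) remains valid with $\Lambda_\alpha$ when $q\le\alpha$ and $\theta\ge0$. Together with (ii), this shows that $\Pi$ is the inverse of $\mathcal E(\cdot,\alpha)$ on $[\alpha,1)$. By Lemma 1, that function is increasing, strictly convex, and onto $[0,\infty)$. ∎

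The same detector is optimal for all values of $p$. This settles the case of a transmitter that has only a noisy sensor reading of the hypothesis.

**Corollary 1.** *Let the transmitter select its policy according to a reading $j$ from a finite set, and let responses $p_j\in(0,1)$ be required from one detector. Received energy budgets $E_j$ are sufficient if $E_j>\mathcal E(p_j,q)$ for some $q\in(0,1)$ and all $j$. The same condition with "$\ge$" is necessary.*

### D. Characterization of Optimal Power Allocation

For $\lambda>0$, define

$$\theta_\gamma=\frac{\gamma}{2\rho^2\lambda},\qquad P_\lambda(\gamma)=\frac{2\rho^2K_\alpha(\theta_\gamma)}{\gamma}=\frac1\lambda\Big(\Lambda_\alpha'(\theta_\gamma)-\frac{\Lambda_\alpha(\theta_\gamma)}{\theta_\gamma}\Big). \tag{12}$$

**Theorem 2.** *Let $\kappa\in(0,\infty)$, $\alpha\in(0,1)$, and $\overline P>0$, and let $\gamma$ have any distribution on $(0,\infty)$.*

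*(i) Exactly one $\lambda$ satisfies $\mathbb E_\gamma[P_\lambda(\gamma)]=\overline P$. For this $\lambda$, the value of (2) is $\mathbb E_\gamma[\Lambda_\alpha'(\theta_\gamma)]$. The allocation $P_\lambda$ is the almost surely unique maximizer of $\mathbb E_\gamma[\Pi(\gamma P(\gamma))]$ under the power constraint.*

*(ii) If $\gamma\le\gamma_{\max}$, this value is unchanged by a sure constraint $\sum_kX_k^2\le P_{peak}$, provided that $P_{peak}\ge\gamma_{\max}/(8\pi\lambda^2s^2)$.*

*(iii) $P_\lambda$ is positive and real analytic on $(0,\infty)$. It is asymptotic to $\gamma\operatorname{Var}(W_\alpha)/(4\rho^2\lambda^2)$ as $\gamma\to0$, and to $2s^2(\ln\gamma)/\gamma$ as $\gamma\to\infty$.*

*(iv) The value of (2) strictly exceeds the optimum without output feedback in [1]. For fixed $\lambda$ and $\gamma$, as $\kappa\to\infty$, $P_\lambda(\gamma)$ converges to the maximizer in*

$$J_\infty(\lambda,\gamma)\triangleq\max_{P\ge0}\Big[\mathcal Q\big(\mathcal Q^{-1}(\alpha)-\sqrt{\gamma P}\big)-\lambda P\Big] \tag{13}$$

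*whenever that maximizer is unique.*

*Proof:* See Appendix B. ∎

Problem (13) is the per-state problem of [1] without a peak constraint. Its maximizer jumps when $\alpha<\mathcal Q(2)$. Feedback replaces the maximum in (13) by the logarithm of an exponential average. Consequently, feedback of any finite noise level removes the jump.

### E. Transmission of Messages

Theorem 1 also applies to message transmission at a fixed gain. For two equally likely messages, let $E_{\rm bit}(\epsilon)$ be the infimum of the average received energy over all $n$ and all codes with error probability at most $\epsilon$. Let $E_{\rm lin}(\epsilon)$ be the same infimum over linear codes, that is, codes of the form $a_k=\pm b_k+\sum_{j<k}F_{kj}B_j$, where the sign carries the message.

**Theorem 3.** *Let $\kappa\in(0,\infty)$, $\epsilon\in(0,1/2)$, and $S=\mathcal Q^{-1}(\epsilon)^2$. Then*

$$E_{\rm bit}(\epsilon)=\mathcal E(1-\epsilon,1/2)\ <\ E_{\rm lin}(\epsilon)=\frac{\kappa S+\ln(1+S)}{1+\kappa}, \tag{14}$$

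*and*

$$\lim_{\epsilon\to0}\big[E_{\rm lin}(\epsilon)-E_{\rm bit}(\epsilon)\big]=\frac2{1+\kappa}\ln\frac{\Gamma(\kappa+1)}{\sqrt{2\pi\kappa}\,(\kappa/e)^\kappa}. \tag{15}$$

*Proof:* See Appendix C. ∎

The limiting advantage of nonlinear coding is thus proportional to the remainder in Stirling's formula. The expression for $E_{\rm lin}$ is the wideband value of the linear problem treated in [13], [14]. A short derivation is included for the comparison.

For $M$ messages, let $E_M(\epsilon)$ be the infimum of the values $E$ for which some code, of any length, has received energy at most $E$ and error probability at most $\epsilon$ for each message.

**Theorem 4.** *For fixed $\kappa\in(0,\infty)$ and $\epsilon\in(0,1)$, as $M\to\infty$,*

$$\mathcal E(1-\epsilon,1/M)\le E_M(\epsilon)\le\mathcal E(1-\epsilon,1/M)+O(\ln\ln M). \tag{16}$$

*In particular,*

$$E_M(\epsilon)=2(1-\epsilon)\Big[\ln M+\big(s+o(1)\big)\sqrt{2\ln M\,\ln\ln M}\Big]. \tag{17}$$

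*Proof:* See Appendix D. ∎

With noiseless feedback, the energy is $2(1-\epsilon)\ln M+O(\ln\ln M)$ [5]. By (17), any feedback noise introduces a much larger second term, proportional to $s=\sqrt{\kappa/(1+\kappa)}$. A term of this type is known to arise from long-term power constraints without feedback [21].

## IV. Numerical Examples

First, let the two links be equally noisy, so that $\kappa=1$. Then $W_{1/2}$ is uniform on $(0,1)$, and Theorem 3 takes the elementary form

$$\epsilon=\frac1\theta-\frac1{e^\theta-1},\qquad E_{\rm bit}=\ln\frac{\theta}{1-e^{-\theta}}-\theta\epsilon,\qquad\theta>0.$$

In particular, the least error probability at energy $E$ is asymptotic to $e^{-E-1}$. The required energies are listed below. By (15), the difference between the last two columns tends to $1-\frac12\ln2\pi\approx0.081$.

| $\epsilon$ | No feedback | Best linear code | Optimum |
|---|---|---|---|
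| $10^{-1}$ | 1.642 | 1.307 | 1.303 |
| $10^{-2}$ | 5.412 | 3.635 | 3.605 |
| $10^{-3}$ | 9.550 | 5.953 | 5.908 |
| $10^{-6}$ | 22.595 | 12.878 | 12.816 |

For other parameters, the Chernoff bound applied to $W_q$ gives the simple estimate

$$\mathcal E(1-\beta,q)\le-2\rho^2\ln\mathcal Q\Big(\frac{z+s\mathcal Q^{-1}(\beta)}{\rho}\Big),\qquad 1-\beta\ge q.$$

For one bit with $\kappa=0.01$ and $\epsilon=10^{-6}$, it yields $E_{\rm bit}\le2.28$, while $E_{\rm lin}\approx3.35$. Nonlinear coding therefore saves more than 1.6 dB on this cleaner link.

For NP detection with $\alpha=10^{-3}$, miss probability $10^{-6}$, and $\kappa=0.1$, the required received energy is at most $25.1$. A single pulse without output feedback requires $61.5$.

## V. Conclusions and Extensions

The optimal tradeoff among expected energy, false alarm probability, and detection probability has been determined for the wideband Gaussian channel with passive noisy feedback. It yields the optimal power allocation over block fading, the exact minimum energy for one bit, and the minimum energy for $M$ messages up to $O(\ln\ln M)$.

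The results extend to a known channel matrix $H$ with white forward and feedback noise. A vector channel use is a special case of several scalar uses in Proposition 1, and $E\le\|H\|^2P$ with the spectral norm. Beamforming attains equality, so the formulas hold with $\gamma=\|H\|^2$.

The exact optimum is not determined here for a fixed $n$, a binding peak constraint, coded feedback, or a fixed $M\ge3$.

## Appendix

### A. Proof of Lemma 1(iii)

The distribution function of $1-W_q$ is $F(w)=\mathcal Q((z+st)/\rho)$, where $t=\mathcal Q^{-1}(w)$. Let $h=-\mathcal Q'/\mathcal Q$, which satisfies $h(t)\sim t$ as $t\to\infty$. As $w\to0$,

$$\frac{wF'(w)}{F(w)}=\frac s\rho\cdot\frac{h((z+st)/\rho)}{h(t)}\to\frac{s^2}{\rho^2}=\kappa .$$

Thus, $F$ is regularly varying at zero with index $\kappa$. By l'Hôpital's rule, $\int_0^wy\,dF(y)\sim\kappa wF(w)/(\kappa+1)$.

Karamata's theorem [22, Sec. XIII.5] states the following. If the distribution function $F_0$ of a finite measure on $[0,\infty)$ is regularly varying at zero with index $r\ge 0$, then $\int e^{-\theta w}dF_0(w)\sim\Gamma(r+1)F_0(1/\theta)$ as $\theta\to\infty$. Applied to $dF$ and $w\,dF$, it gives

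$$e^{\Lambda_q(\theta)-\theta}\sim\Gamma(\kappa+1)F(1/\theta),\qquad \beta\triangleq1-\Lambda_q'(\theta)\sim\kappa/\theta .$$

Therefore,

$$K_q(\theta)=-\theta\beta-\big(\Lambda_q(\theta)-\theta\big)=-\kappa-\ln\big[\Gamma(\kappa+1)F(1/\theta)\big]+o(1).$$

Regular variation gives both $-\ln F(1/\theta)\sim\kappa\ln\theta$ and $F(1/\theta)\sim\kappa^{-\kappa}F(\beta)$. The two claims follow. ∎

### B. Proof of Theorem 2

*Parts (i) and (ii).* Since $K_\alpha'=\theta\Lambda_\alpha''>0$ for $\theta>0$, Lemma 1 shows that $P_\lambda(\gamma)$ decreases continuously and strictly from $\infty$ to $0$ as $\lambda$ increases. Also, $P_\lambda<1/\lambda$ by (12). Monotone and dominated convergence give the existence and uniqueness of $\lambda$.

By (4) and (11),

$$J_\kappa(\lambda,\gamma)\triangleq\frac{\Lambda_\alpha(\theta_\gamma)}{\theta_\gamma}=\max_{P\ge0}\big[\Pi(\gamma P)-\lambda P\big], \tag{18}$$

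and $P_\lambda(\gamma)$ is the only maximizer. Every feasible scheme therefore satisfies

$$\mathbb E_\gamma[p(\gamma)]\le\mathbb E_\gamma[\Pi(\gamma P(\gamma))]\le\mathbb E_\gamma[J_\kappa]+\lambda\overline P=\mathbb E_\gamma[\Lambda_\alpha'(\theta_\gamma)].$$

The second inequality is an equality exactly when $P=P_\lambda$ almost surely.

For achievability, fix $\gamma_0$. Run Algorithm 1 with $q=\alpha$ and $\theta=\theta_\gamma$ when $\gamma\le\gamma_0$, and remain silent otherwise. By (10),

$$\sum_kX_k^2\le\frac{\gamma_0}{8\pi\lambda^2s^2}.$$

By Proposition 2 and dominated convergence, the average power tends to a limit no larger than $\overline P$. The average detection probability tends to a limit no smaller than $\mathbb E_\gamma[\Lambda_\alpha'(\theta_\gamma)1_{\{\gamma\le\gamma_0\}}]$. Any excess power at finite $n$ is removed by remaining silent with a probability that tends to zero. Letting $\gamma_0\to\infty$ proves (i), and taking $\gamma_0=\gamma_{\max}$ proves (ii).

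*Part (iii).* This follows from (12), Lemma 1, and $K_\alpha(\theta)\sim\theta^2\operatorname{Var}(W_\alpha)/2$ as $\theta\to0$.

*Part (iv).* Let $z=\mathcal Q^{-1}(\alpha)$. The law $\nu=\mathcal N(\sqrt{\gamma P},\rho^2)$ has $2\rho^2D(\nu\|\omega)=\gamma P$ and $\int g\,d\nu=\mathcal Q(z-\sqrt{\gamma P})$. Since $\nu$ is Gaussian, (5) is strict for $f=\theta_\gamma g$. The maximum in (13) is attained, so $J_\infty<J_\kappa$ for every $\gamma$. The optimum in [1] is at most $\mathbb E_\gamma[J_\infty]+\lambda\overline P$, which proves the first claim.

Next, write

$$J_\kappa=\frac1{\theta_\gamma}\ln\int\exp\Big\{\theta_\gamma\Big(g(x)-\frac{\lambda x^2}\gamma\Big)\Big\}\frac{dx}{\sqrt{2\pi\rho^2}} .$$

As $\kappa\to\infty$, $\theta_\gamma\to\infty$, $(\ln\rho)/\theta_\gamma\to0$, and $g(x)\to\mathcal Q(z-x)$ uniformly. Laplace's principle gives $J_\kappa\to J_\infty$ for every $\lambda>0$.

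By (13) and (18), both functions are convex in $\lambda$, and $\partial_\lambda J_\kappa=-P_\lambda(\gamma)$. If (13) has a unique maximizer $P^\circ$, then $J_\infty$ is differentiable at $\lambda$ with derivative $-P^\circ$. Derivatives of convergent convex functions converge at such a point, so $P_\lambda(\gamma)\to P^\circ$. ∎

### C. Proof of Theorem 3

*1) The symmetric threshold is best.* Let $W_q=g(\rho G)$ and $W_q'=g(\rho G')$ be independent. Then

$$\Lambda_q(\theta)+\Lambda_q(-\theta)=\ln\mathbb E\cosh\big(\theta(W_q-W_q')\big).$$

The variables $\xi=\rho(G+G')/2$ and $\Delta=\rho|G-G'|/2$ are independent. The difference $|W_q-W_q'|$ is the $\mathcal N(0,s^2)$ measure of the interval with center $z-\xi$ and half-width $\Delta$, so it decreases in $|z-\xi|$. Since $\xi$ is a centered Gaussian, $|z-\xi|$ is stochastically smallest at $z=0$. Hence,

$$\Lambda_q(\theta)+\Lambda_q(-\theta)\le\Lambda_{1/2}(\theta)+\Lambda_{1/2}(-\theta)=2\Lambda_{1/2}(\theta)-\theta . \tag{19}$$

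The equality holds because $W_{1/2}$ and $1-W_{1/2}$ have the same law. For $q\in\{0,1\}$, the left-hand side is zero and (19) still holds.

Consider a code whose two policies have responses $p_0,p_1$ and average received energy $E$. Its error probability is $(p_0+1-p_1)/2\le\epsilon$. Apply (8) at $\theta>0$ for message 1 and at $-\theta$ for message 0. Adding the results and using (19) gives

$$\theta(1-\epsilon)-\frac E{2\rho^2}\le\Lambda_{1/2}(\theta).$$

Thus, $E\ge\mathcal E(1-\epsilon,1/2)$. Since $\mathcal E(\epsilon,1/2)=\mathcal E(1-\epsilon,1/2)$, Theorem 1(ii) shows that this value is approached.

*2) Linear codes.* Under the two messages, $Y$ is Gaussian with opposite means and equal covariances. The best detector therefore takes the sign of $\langle e,Y\rangle$ for a unit vector $e$. Let $\langle e,V\rangle\sim\mathcal N(\pm m,v)$. The error constraint requires $m^2\ge S(v+s^2)$. Lemma 2 and data processing give

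$$E\ge2\rho^2D(\mathcal N(m,v)\|\omega)=m^2+v-\rho^2-\rho^2\ln\frac v{\rho^2}\ge s^2S+\rho^2\ln(1+S). \tag{20}$$

The last step is an equality for $v=\rho^2/(1+S)$ and $m=\sqrt{S(v+s^2)}$. Fix these values.

To approach (20), let $t_k=k/n$ and $c(t)=S/(1+S(1-t))$. Update $T_k$ as in Algorithm 1, and send

$$a_k=n^{-1/2}\big[\pm m-c(t_{k-1})(T_{k-1}\mp mt_{k-1})\big].$$

This code is linear, and $\mathbb ET_k=\pm mt_k$. The variances of $T_k$ satisfy

$$v_k=\big(1-c(t_{k-1})/n\big)^2v_{k-1}+\rho^2/n,\qquad v_0=0 .$$

They converge uniformly to the solution of $\bar v'=\rho^2-2c\bar v$ with $\bar v(0)=0$, namely

$$\bar v(t)=\rho^2\,\frac{t(1+S(1-t))}{1+S}.$$

Since $\bar v(1)=v$, the error probability of the sum detector tends to $\epsilon$. The energy tends to

$$m^2+\int_0^1c^2\bar v\,dt=m^2+\rho^2\Big[\ln(1+S)-\frac S{1+S}\Big]=s^2S+\rho^2\ln(1+S).$$

Continuity in $S$ gives the formula for $E_{\rm lin}$.

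*3) The gap.* The law $\mathcal N(m,v)$ is feasible in Lemma 1(ii) for $(p,q)=(1-\epsilon,1/2)$, and its cost is $E_{\rm lin}$. It is not the minimizer, so the inequality in (14) is strict. Finally, (15) follows from (6) with $z=0$, together with

$$-\ln\mathcal Q(\sqrt{\kappa S})=\frac{\kappa S}2+\frac12\ln(2\pi\kappa S)+o(1).\qquad∎$$

### D. Proof of Theorem 4

*1) Expansion of the energy function.* It is first shown that, for fixed $p\in(0,1)$ and $z=\mathcal Q^{-1}(q)\to\infty$,

$$\mathcal E(p,q)=p\big[z^2+(2s+o(1))\,z\sqrt{2\ln z}\big]. \tag{21}$$

Let $t=c\sqrt{2\ln z}$ and $b=z+st$, where $c>0$ is a constant.

For the lower bound, take $c<1$. For large $z$ and all $x$,

$$x^2\ge b^2\big(g(x)-\mathcal Q(z/2)\big). \tag{22}$$

This is verified in three cases:

- If $x\le z/2$, then $g(x)\le\mathcal Q(z/2)$. If $x\ge b$, the claim follows from $g\le1$.
- If $z/2<x<z-st$, then $g(x)\le\mathcal Q(t)\to0$, while $x^2/b^2\ge1/5$.
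- If $|x-z|\le st$, then $g(x)\le1-\mathcal Q(t)$ and $x^2/b^2\ge1-4t/z$. Here, $\mathcal Q(t)=z^{-c^2+o(1)}>4t/z$.

In addition, (5) with $f(x)=(1-z^{-2})x^2/(2\rho^2)$ gives

$$2\rho^2D(\nu\|\omega)\ge(1-z^{-2})\int x^2d\nu-2\rho^2\ln z. \tag{23}$$

Combining Lemma 1(ii), (22), and (23) yields $\mathcal E(p,q)\ge pb^2-O(\ln z)$.

For the upper bound, take $c>1$ and $\nu_1=\mathcal N(b,z^{-2})$. Then

$$\int g\,d\nu_1=1-\mathcal Q\Big(\frac{st}{\sqrt{s^2+z^{-2}}}\Big)=1-o(1/z),\qquad 2\rho^2D(\nu_1\|\omega)=b^2+O(\ln z).$$

Since $\int g\,d\omega=q=o(1/z)$, a mixture of $\omega$ and $\nu_1$, with weight $p+o(1/z)$ on $\nu_1$, is feasible in Lemma 1(ii). Convexity of relative entropy gives $\mathcal E(p,q)\le pb^2+o(z)$. Letting $c\to1$ in the two bounds proves (21).

*2) Converse.* Let $p=1-\epsilon$ and $q=1/M<p$. The decoding sets are disjoint, so one of them has idle probability at most $q$. Theorem 1(iii), applied to that message, gives $E_M(\epsilon)\ge\mathcal E(p,q)$.

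*3) Achievability.* Let $\delta=1/\ln M<\epsilon/2$. Assign a separate group of channel uses to each message. The transmitter runs Algorithm 1 in the group of its message and is silent elsewhere. Each group is tested with idle probability $\delta q$, and the active group has response $p+\delta$. A message is decoded if its group is the only one that raises an alarm. The error probability is at most $(\epsilon-\delta)+\delta$. Hence, by Theorem 1(ii),

$$E_M(\epsilon)\le\mathcal E(p+\delta,\delta q).$$

It remains to compare this bound with $\mathcal E(p,q)$. Here, $z^2=2\ln M+O(\ln\ln M)$. Convexity in the first argument and (21) give

$$\mathcal E(p+\delta,q)-\mathcal E(p,q)\le\frac{2\delta}\epsilon\,\mathcal E(1-\epsilon/2,q)=O(1).$$

Write $\mathcal Q^{-1}(\delta q)=z+d$. Since $\mathcal Q(z+d)\le e^{-zd}\mathcal Q(z)$, it follows that $0<d\le(\ln\ln M)/z$.

Let $\nu$ be the minimizer in Lemma 1(ii) for $(p+\delta,q)$. By (23), $\int x^2d\nu=O(z^2)$. Translating $\nu$ by $d$ makes it feasible for $(p+\delta,\delta q)$ and changes its cost by

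$$2d\int x\,d\nu+d^2=O(\ln\ln M).$$

This proves (16). Substituting $z^2=2\ln M+O(\ln\ln M)$ into (21) gives (17). ∎
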